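# Linear Oscillation Bounds for Deep Univariate Sum-of-Squares Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

Stacking $L$ univariate sum-of-squares (SOS) blocks of degree $2r+1$ gives an increasing polynomial of degree $(2r+1)^L$. We show that its capacity to oscillate grows only linearly in $L$. Its graph meets any other line at most $2rL+1$ times, and this number is attained. The largest possible number of jumps, meaning local maxima of the slope, is $\Theta(rL)$ as $rL\to\infty$. The same holds for the modes of the density if the source is uniform, or if the source is Gaussian and the polynomial maps data to noise. If the polynomial maps Gaussian noise to data, we prove a bound linear in $L$ for fixed $r$ and between fixed quantiles. The bounds count oscillations of every amplitude and do not restrict the coefficients. Our main tool is a theorem of independent interest: a non-affine real entire function with $n$ singular values that increases on the real line has $O(n)$ real inflection points.

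## 1. Introduction

SOS flows (Jaini, Selby and Yu, 2019) model a density by an increasing triangular map whose univariate components are polynomials. Their degree can be raised by widening one block or by stacking several. Jaini et al. note that stacking reaches a given degree with exponentially fewer parameters, and they leave a formal comparison for future work. They also propose reading the number of components of the data from the number of jumps of the learned map.

How many jumps can a deep SOS flow have? The degree allows exponentially many, and composition is a standard source of exponential oscillation. We show that, for increasing polynomials, each block contributes on average only a number of jumps proportional to its own degree.

In §2 we set up the problem, and in §3 we relate it to earlier work. In §4 we give the upper bounds on oscillation, which are equivalently lower bounds on depth. In §5 we construct matching flows. The longer proofs are in the appendix.

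Our contributions, all for univariate flows, are as follows:

- We determine exactly how often a deep SOS flow can cross an affine map.
- We prove that $J$ jumps require depth $\Omega(J/r)$, which is optimal. The degree gives only a bound logarithmic in $J$.
- We prove linear bounds on the number of modes in the three settings of Table 1, the last only between fixed quantiles.
- We bound the real inflection points of an increasing entire function by a constant times its number of singular values.

## 2. Oscillation of stacked blocks

A *block* is a nonconstant increasing polynomial on $\mathbb R$. Equivalently, its derivative is a nonzero sum of two squares. A *flow* is a composition

$$T=P_L\circ\cdots\circ P_1,\qquad \deg P_i\le 2r_i+1,$$

and its *size* is $m=r_1+\dots+r_L\ge1$. A *jump* of $T$ is a strict local maximum of $T'$. A *mode* of a density is a strict local maximum, with the value $+\infty$ allowed.

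Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. In the *generative direction*, $x=T(z)$ with $z\sim p$, and the density satisfies $q(T(z))=p(z)/T'(z)$. In the *normalizing direction*, $T(x)$ is standard normal and $q=(\Phi\circ T)'$.

An entire function $f$ has *at most $n$ singular values* if $f:\mathbb C\setminus f^{-1}(V)\to\mathbb C\setminus V$ is a covering map for some set $V$ of $n$ points. For a polynomial, the critical values form such a set. For $\Phi$, one can take $V=\{0,1\}$ (Nevanlinna, 1970, Ch. XI). For $f\circ g$, one can take $V(f)\cup f(V(g))$.

Thus degrees multiply under composition, while numbers of singular values at most add. The nonnegative polynomial $P_i'$ has at most $r_i$ distinct roots up to complex conjugation. Hence

$$T\text{ has at most }m\text{ critical values up to conjugation, and at most }2m\text{ in all.}\tag{1}$$

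We use the following classical result.

**Theorem 1** (Fatou; see Milnor, 2006, §§8 and 10). *For a polynomial of degree at least two, every immediate basin of an attracting fixed point, or of a fixed point with multiplier one, contains a critical point.*

**Example 1.** The $L$-fold composition of $4z^3-3z$ is a Chebyshev polynomial. It has two critical values, but $3^L$ real fixed points and $3^L-2$ real inflection points. So having few critical values does not limit oscillation unless the map is also monotone.

**Remark 1.** Consider a multivariate SOS flow with a product source whose blocks share one variable ordering. Fixing the first $j-1$ inputs fixes all conditioner outputs for coordinate $j$. Our results therefore apply to every conditional density $q(x_j\mid x_{<j})$, whatever the conditioners are. They do not cover flows that permute variables between blocks.

## 3. Connection to existing works

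**Depth and oscillation.** Telgarsky (2016) separates deep from shallow networks by counting oscillations, with upper bounds that multiply across layers. Kong and Chaudhuri (2020) and Koehler, Mehta and Risteski (2021) prove depth lower bounds for other flow models in high dimension. Yeon (2025) and Yeon, Damelin and Werman (2025) prove exponential approximation rates for composite polynomials. These works do not give a subexponential bound on the counts studied here.

**Counting modes.** Fewnomial theory (Khovanskii, 1991) bounds real zeros by description length, and Nguyen (2026) applies it to the modes of Gaussian mixtures. For compositions, its bounds remain at least exponential in the depth. The best earlier bound we know for general SOS flows is the one given by the degree.

**Complex analysis.** Counting solutions through Fatou's theorem is an established idea; see Khavinson and Świątek (2003) and Bergweiler, Eremenko and Langley (2005). The upper bound in Theorem 2 combines this idea with (1). Making critical points into fixed points to obtain extremal examples follows Geyer (2008).

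The dynamical argument does not directly count inflection points, because they have different tangent lines. Theorem 3 needs a different proof. It uses the farthest-first ordering of Gonzalez (1985), and an elementary estimate in the spirit of Øksendal's (1981) theorem on the harmonic measure of subsets of a line.

**Table 1.** Counts for $L$ blocks of degree $2r+1$. Here $N=(2r+1)^L$ and $C$ is an absolute constant.

| Quantity | Degree bound | Our bound | Construction |
|---|---|---|---|
| Crossings with a line | $N$ | $2rL+1$ | $2rL+1$ |
| Jumps | $O(N)$ | $CrL$ | $\ge rL-1$ |
| Modes: generative, uniform source | $O(N)$ | $CrL$ | $\ge rL$ |
| Modes: normalizing, Gaussian source | $O(N)$ | $CrL$ | $\ge rL+1$ |
| Modes: generative, Gaussian source, between the $\varepsilon$ and $1-\varepsilon$ quantiles | $O(N)$ | $C(r,\varepsilon)L$ | $\ge rL$ |

## 4. Linear bounds for deep flows

We begin with crossings, where the answer is exact.

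**Theorem 2.** *Let $T$ be a flow of size $m$, and let $A\ne T$ be a real affine map. Then $T(z)=A(z)$ has at most $2m+1$ real solutions. For every choice of $r_1,\dots,r_L$, some flow attains this bound.*

*Proof.* If $T$ is affine or $A$ is nonincreasing, there is at most one solution. Otherwise absorb $A^{-1}$ into the last block, and let $z_1<\dots<z_K$ be the real fixed points of $T$.

Each interval $(z_j,z_{j+1})$ is invariant, and all its orbits converge monotonically to the same endpoint. It therefore lies in an immediate attracting or parabolic basin. A basin contains at most two of these intervals, since they must be adjacent to its fixed point.

Each such basin meets $\mathbb R$, so it is symmetric under conjugation. By Theorem 1 and invariance, it contains a critical value together with its conjugate. Distinct basins are disjoint, so (1) gives $K-1\le2m$. Attainment is proved in §5. ∎

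The classical sign-change argument (Karlin and Studden, 1966) gives two consequences.

**Corollary 1.** *Let $T$ have size $m$, and let $Z$ be standard normal.*

1. *Suppose a distribution function $G$ satisfies $(-1)^j(G-\Phi)(x_j)\ge\eta>0$ at points $x_1<\dots<x_{2m+3}$. Then the law of $T(Z)$ is at Kolmogorov distance at least $\eta$ from $G$.*
2. *If $T(Z)$ shares its first $2m+2$ moments with a Gaussian, then $T$ is affine.*

*Proof.* In the first case, a smaller distance would force $\Phi\circ T^{-1}-\Phi$ to change sign $2m+2$ times. Each of its zeros is a fixed point of $T$, contradicting Theorem 2.

In the second case, write the Gaussian as $A(Z)$ with $A$ increasing and affine, and suppose $T\ne A$. Let $z_j$ be the sign changes of $T-A$, and choose $\Pi$ with $\Pi'(x)=\prod_j(x-A(z_j))$. Both $T(z)$ and $A(z)$ lie in the same interval cut out by the points $A(z_j)$. Hence $\Pi(T(z))-\Pi(A(z))$ has constant sign and nonzero expectation. This is impossible, because $\deg\Pi\le2m+2$. ∎

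Theorem 2 does not bound the jumps, since a curve can have many inflection points while meeting every line only a few times. The next theorem is our main result.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $f$ be a non-affine entire function that is real and increasing on $\mathbb R$ and has at most $n$ singular values. Then $f''$ has at most $Cn$ distinct real zeros.*

The proof, given in the appendix, has two main steps. First, a cluster of $M$ inflection points forces $f$ to be nearly affine on a complex domain, and at least a constant multiple of $M$ singular values must appear along the image of its boundary. Second, although clusters can share singular values, monotonicity limits the sharing.

**Theorem 4.** *Let $T$ be a flow of size $m$. For an absolute constant $C$:*

1. *$T$ has at most $Cm$ jumps.*
2. *In the generative direction with a uniform source on an interval, the density has at most $Cm$ modes.*
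3. *In the normalizing direction with a Gaussian source, the density has at most $Cm$ modes.*
4. *Suppose all $r_i\le r$, and let $0<\varepsilon<1/2$. In the generative direction with a Gaussian source, the density has at most $C(r,\varepsilon)L$ modes between its $\varepsilon$ and $1-\varepsilon$ quantiles.*

*Proof of parts 1–3.* Parts 1 and 2 are trivial for affine $T$. Otherwise apply Theorem 3 to $T$, with $n=2m$. Jumps and interior modes correspond to zeros of $T''$, and the support has only two endpoints. For part 3, apply Theorem 3 to $\Phi\circ T$, with $n=2m+2$. ∎

Part 4 is proved in the appendix.

## 5. Extremal flows

One construction gives the last column of Table 1. Partition $\{1,\dots,m\}$ into sets $S_i$ of sizes $r_i$. Given real points $z_1\le\dots\le z_m$, put $T_0=\mathrm{id}$ and

$$P_i(y)=c_i\int_0^y\prod_{a\in S_i}\big(u-T_{i-1}(z_a)\big)^2\,du,\qquad T_i=P_i\circ T_{i-1},$$

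where $c_i>0$ is chosen so that $P_i(1)=1$. The flow $T=T_L$ fixes $0$ and $1$ and depends continuously on the points $z_a$. These points are exactly the real zeros of $T'$.

### 5.1. Jumps and modes

Choose distinct points $z_a$ inside any prescribed interval. There is a jump between any two consecutive points. Both generative densities have a mode at each $T(z_a)$, provided $z_a$ is inside the support of the source. The normalizing density vanishes at the $z_a$ and at $\pm\infty$, so it has at least $m+1$ modes.

These lower bounds persist when a small positive constant is added to each $P_i'$. They can therefore be attained by diffeomorphisms.

### 5.2. Crossings

For $m=1$, take $T(z)=z^3$. For $m\ge2$, set $z_1=0$ and $z_m=1$, so that the gaps $g_a=z_{a+1}-z_a$ range over a closed simplex. Define the mean slopes

$$\mu_a(g)=\int_0^1T'(z_a+tg_a)\,dt.$$

They are continuous and nonnegative, and $\mu_a=0$ exactly when $g_a=0$. So $g\mapsto\mu/\sum_a\mu_a$ maps every face of the simplex into itself. Such a map is onto, by a standard consequence of Brouwer's theorem.

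Take a preimage of the barycenter. All its gaps are positive and all its mean slopes are equal. Since $\sum_a g_a\mu_a=1$, these slopes equal one. Thus $T(z_a)=z_a$ and $T'(z_a)=0$ for every $a$.

The polynomial $T(z)-z$ changes sign from positive to negative at each $z_a$, and it tends to $\pm\infty$ as $z\to\pm\infty$. It has a further sign change in each of the $m+1$ complementary intervals. This gives $2m+1$ fixed points and completes the proof of Theorem 2.

## 6. Conclusion

A univariate SOS flow of size $m$ has exactly the same maximal number of crossings as one block of degree $2m+1$, and the same order of jumps. For these counts, the exponential degree obtained by stacking brings at most a constant-factor gain.

Two questions remain open. Our constant $C$ comes from a compactness argument, and we do not determine the exact maximal number of jumps. We also do not prove a linear bound on the modes over the whole line in the generative Gaussian case, where our constant depends on the quantile range.

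# Supplementary Material

## A. Proofs

We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ when both $a\lesssim b$ and $b\lesssim a$. Let $D(z,s)$ denote an open disc, and let $\mathbb D=D(0,1)$. For $\psi$ univalent on $\mathbb D$, Koebe's estimates (Pommerenke, 1992, §1.3) give

$$\frac14\le\frac{\operatorname{dist}(\psi(\zeta),\partial\psi(\mathbb D))}{(1-|\zeta|)\,|\psi'(\zeta)|}\le2,\qquad\left|\frac{\psi''(\zeta)}{\psi'(\zeta)}\right|\le\frac6{1-|\zeta|}.\tag{2}$$

### A.1. Three lemmas

**Lemma 1.** *For every $n$-point set $V\subset\mathbb C$ there are $n-1$ pairs $(v,\rho)$, called anchors, with the following property. If $a,b\in V$ and $d=|a-b|>0$, then some anchor has $|v-a|\le4d/3$ and $d/3<\rho\le5d/3$.*

*Proof.* Order $V$ so that each $v_j$ is as far as possible from the set of its predecessors. Let $\rho_j$ be that distance, with $\rho_1=\infty$. The anchors are $(v_j,\rho_j)$ for $j\ge2$.

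The $\rho_j$ are nonincreasing, and every point of $V$ is within $d/3$ of some $v_j$ with $\rho_j>d/3$. Choose such points for $a$ and for $b$. They are distinct and at most $5d/3$ apart. The later one gives the required anchor. ∎

Call $D(z,s)$ *flat* for $f$ if $f'(z)\ne0$ and

$$\frac13\le\max_{|w-z|\le s}\left|\frac{f'(w)}{f'(z)}-1\right|\le\frac23,\qquad s|f''(z)|\le\varepsilon_0|f'(z)|,$$

where $\varepsilon_0$ is fixed by the next lemma.

**Lemma 2.** *There is an absolute $\varepsilon_0>0$ with the following property. If $f$ is entire with finite singular set $V$, and $D(z,s)$ is flat, then some anchor of $V$ satisfies*

$$|v-f(z)|\lesssim\rho\asymp s|f'(z)|,$$

*with absolute constants.*

*Proof.* Normalize so that $z=f(z)=0$ and $s=f'(z)=1$. By Lemma 1, it suffices to find two points of $V\cap D(0,K)$ at distance at least $1/K$, for an absolute $K$.

Suppose that $f_\nu$ is a counterexample for $\varepsilon_0=1/\nu$ and $K=\nu$. We pass to subsequences freely. Each $f_\nu$ is univalent on $\mathbb D$, because $\operatorname{Re}f_\nu'>0$ there. The $f_\nu$ converge on $\mathbb D$ to a univalent $f_\infty$ with $f_\infty'(0)=1$ and $f_\infty''(0)=0$.

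The singular sets accumulate at no more than one finite point. Hence, for some $v$, they avoid annuli

$$A_\nu=\{a_\nu<|w-v|<b_\nu\},\qquad a_\nu\to0,\quad b_\nu\to\infty.$$

Choose $z_0\in\mathbb D$ with $f_\infty(z_0)\ne v$. The component of $f_\nu^{-1}(A_\nu)$ containing $z_0$ covers $A_\nu$ with some degree $d_\nu\le\infty$. Choose a convergent sequence $\tau_\nu$ with $v+e^{\tau_\nu}=f_\nu(z_0)$. On the strip $\log a_\nu<\operatorname{Re}\tau<\log b_\nu$, define the lift $G_\nu$ by

$$f_\nu(G_\nu(\tau))=v+e^\tau,\qquad G_\nu(\tau_\nu)=z_0.$$

The map $G_\nu$ identifies exactly the points that differ by a multiple of $2\pi i d_\nu$, and it is injective if $d_\nu=\infty$. In particular, it is univalent on discs of radius $\pi$. The derivatives $G_\nu'(\tau_\nu)$ have a nonzero finite limit. By (2), the $G_\nu$ converge locally uniformly to a nonconstant entire function $G$.

If $d_\nu\to\infty$, then $G$ is injective and hence affine. This gives $f_\infty=v+e^{\alpha z+\beta}$ with $\alpha\ne0$, contradicting $f_\infty''(0)=0$.

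So we may assume $d_\nu=d$ is constant and finite. Then $G(\tau)=h(e^{\tau/d})$ with $h$ univalent on $\mathbb C\setminus\{0\}$. Thus $h(\zeta)=\alpha\zeta^{\pm1}+\beta$, and

$$f_\infty(z)=v+\big((z-\beta)/\alpha\big)^{\pm d},\qquad (z-\beta)f_\infty''=(\pm d-1)f_\infty'.$$

Evaluating at zero shows that the exponent is $+1$. Hence $f_\infty=\mathrm{id}$, and the single-valued inverse branches of $f_\nu$ on $A_\nu$ converge to the identity. By Rouché's theorem, $f_\nu\to\mathrm{id}$ locally uniformly off $v$. The maximum principle extends this convergence to $\mathbb C$, contradicting the lower bound $1/3$ in the definition of flatness. ∎

Let $\omega(w,Y)$ be the harmonic measure of $Y\subset\mathbb R$ at a point $w$ of the upper half-plane. For $0<t\le1/4$, define the *sample points*

$$\zeta_k=(1-t)e^{i(\pi/4+kt)},\qquad 0\le k\le\pi/(2t).$$

There are at least $1/t$ of them. The discs $D(\zeta_k,t/3)$ are disjoint, and the discs $D(\zeta_k,t)$ lie in the upper half of $\mathbb D$.

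**Lemma 3.** *Let $\chi$ be univalent on $\mathbb D$ and real on $(-1,1)$, with $\chi'(0)>0$. Then $\operatorname{Im}\chi(\zeta_k)\ge t|\chi'(\zeta_k)|/4$. Moreover, for every Borel set $Y\subset\mathbb R$,*

$$t\sum_k\omega(\chi(\zeta_k),Y)\lesssim\omega\big(\chi(0)+i\chi'(0),Y\big),$$

*with an absolute constant.*

*Proof.* By symmetry and injectivity, $\chi$ maps the upper half-disc into the upper half-plane. Koebe's quarter theorem on $D(\zeta_k,t)$ gives the first claim.

The function $u=\omega(\chi(\cdot),Y)$ is nonnegative and harmonic on the half-disc. By Harnack's inequality, $u\ge u(\zeta_k)/3$ on the arc of $|\zeta|=1-t$ of angular length $t$ centered at $\zeta_k$. These arcs do not overlap. In the half-disc of radius $1-t$, each has harmonic measure $\gtrsim t$ at $i/2$. Therefore $t\sum_ku(\zeta_k)\lesssim u(i/2)$.

By Koebe's estimates, $(\chi(i/2)-\chi(0))/\chi'(0)$ lies in a fixed compact subset of the upper half-plane. A second application of Harnack's inequality finishes the proof. ∎

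### A.2. The counting argument

We treat Theorem 3 and the Gaussian case together. Let $F$ be either the identity or $\Phi$, and put $E=f'/F'$. For real $x$ with $f'(x)>0$, let $R(x)$ be the radius of the largest disc about $x$ on which $|E/E(x)-1|<1/2$.

**Proposition 1.** *Let $f$ be entire, real and strictly increasing on $\mathbb R$, with at most $n$ singular values, where $n\ge1$.*

*(a) If $F=\mathrm{id}$ and $f$ is not affine, then $E'$ has at most $Cn$ distinct real zeros, with $C$ absolute.*

*(b) Let $F=\Phi$, and suppose $R(x)\le R_0$ whenever $|x|\le X$ and $f'(x)>0$. Then $E'$ has at most $C(X,R_0)\,n$ distinct zeros in $[-X,X]$.*

Part (a) is Theorem 3.

*Proof.* Implicit constants are absolute in (a), and may depend on $X$ and $R_0$ in (b). In (a), $R(x)$ is finite by Liouville's theorem.

We will fix an absolute constant $\Lambda\ge8$. In (b), we work inside $|z|\le X+\Lambda R_0$. There $|F'|\asymp1$ and $|F''|\lesssim1$, and $F$ takes each value $O(1)$ times. In (a), these facts hold on all of $\mathbb C$.

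For $\lambda>0$, write $\kappa=E/\lambda-1$, so that $f'=\lambda F'(1+\kappa)$. This formula gives constants $\eta,s_0>0$ such that a disc $D(z,s)$ in our region is flat whenever

$$s\le s_0,\qquad\max_{|w-z|\le s}|\kappa(w)|=\tfrac12,\qquad|\kappa(z)|+s|\kappa'(z)|\le\eta.\tag{3}$$

In (a), take $s_0=\infty$. In (b), also take $s_0$ small enough that $F$ is univalent on $D(x,\Lambda s_0)$ for real $|x|\le X$.

Distinct real critical points of $f$ have distinct values, so there are at most $n$ of them. It remains to bound the size of an arbitrary finite set $\mathcal Z$ of the zeros in question at which $f'>0$.

**Step 1: grouping the zeros.** By the Vitali covering lemma, choose $x_i\in\mathcal Z$, with $R_i=R(x_i)$, so that the intervals

$$I_i=[x_i-R_i/12,\ x_i+R_i/12]$$

are disjoint and their concentric triples cover $\mathcal Z$. Put

$$M_i=|\mathcal Z\cap3I_i|,\qquad y_i=f(x_i),\qquad\sigma_i=f'(x_i)R_i.$$

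Since $f$ is increasing,

$$\text{the intervals }f(I_i)\ni y_i\text{ are disjoint and have length }\asymp\sigma_i.\tag{4}$$

Call $i$ *large* if $R_i>s_0$, and *small* otherwise. There are no large indices in (a), and $O(1)$ of them in (b).

For small $i$, condition (3) holds on $D(x_i,R_i)$ with $\lambda=E(x_i)$. Lemma 2 gives an anchor with $|v-y_i|\lesssim\rho\asymp\sigma_i$. By (4), each anchor arises for $O(1)$ indices. There are thus $O(n)$ indices in all. For any constant $M_0$, those with $M_i\le M_0$ contribute $O(n)$ zeros.

**Step 2: a group of $M$ zeros produces $\gtrsim M$ anchors.** Fix an index with $M_i>M_0$, drop the subscript, and put $\lambda=E(x)$. Let $W$ be the component containing $x$ of

$$\{z:\ |z-x|<\Lambda R,\ |\kappa(z)|<1/2\}.$$

It is symmetric under conjugation, and simply connected by the maximum principle. Also $\operatorname{dist}(x,\partial W)=R$. Let $\psi:\mathbb D\to W$ be the Riemann map with $\psi(0)=x$ and $\psi'(0)>0$. It is real on $(-1,1)$, and $R\le\psi'(0)\le4R$.

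Put $b=\kappa\circ\psi$, so that $|b|<1/2$ and $b(0)=0$. By Schwarz's lemma applied to $\psi^{-1}$ on $D(x,R)$, the derivative $b'$ has at least $M$ zeros in $|\zeta|\le1/4$.

Let $|\zeta|=1-u$ with $0<u\le1$, and put $\varrho=1-u/2$. Cauchy's estimate gives $|b'|\le1/u$ on $D(0,\varrho)$. The Blaschke factor $B_a$ of this disc at a point $|a|\le1/4$ satisfies

$$1-|B_a(\zeta)|^2\ge\Big(1-\frac{|\zeta|}\varrho\Big)\frac{\varrho-|a|}{\varrho+|a|}\ge\frac u6.$$

Dividing $b'$ by $M$ such factors, and then integrating along the radius, gives

$$|b'(\zeta)|\le\frac{e^{-Mu/12}}u,\qquad|b(\zeta)|\le\frac{12}{Mu}\,e^{-Mu/12}.\tag{5}$$

Fix $A\ge12$ with $3e^{-A/12}\le\eta$. Take $M_0\ge4A$ and $t=A/M$. At the sample points, put

$$z_k=\psi(\zeta_k),\qquad s_k=\operatorname{dist}(z_k,\partial W).$$

By (2), $s_k\asymp t|\psi'(\zeta_k)|$ and the discs $D(z_k,s_k/24)$ are disjoint. By (2) and (5), $|\kappa(z_k)|+s_k|\kappa'(z_k)|\le\eta$.

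We discard two kinds of samples.

- *Samples with $|z_k-x|>\Lambda R/4$.* These have $\omega(z_k,Y)\ge1/2$ for $Y=\mathbb R\setminus[x-\Lambda R/4,x+\Lambda R/4]$. Lemma 3, applied to $\psi$, bounds their number by $C/(\Lambda t)$ with $C$ absolute. Fix $\Lambda$ so that this is at most $1/(4t)$.
- *Samples with $s_k>s_0$.* These occur only in (b), where comparing areas shows that there are $O(1)$ of them. This is at most $1/(4t)$ once $M_0$ is large.

At least $1/(2t)$ samples remain. For each of them,

$$s_k\le|z_k-x|+R<\Lambda R-|z_k-x|.$$

A nearest point of $\partial W$ therefore has $|\kappa|=1/2$. Thus (3) holds on $D(z_k,s_k)$. Lemma 2 gives an anchor $(v_k,\rho_k)$ with $|v_k-f(z_k)|\lesssim\rho_k\asymp\lambda s_k$.

To locate these anchors, define

$$\chi=y+\lambda\big(F\circ\psi-F(x)\big),\qquad\text{so that}\qquad(f\circ\psi-\chi)'=\lambda\,(F'\circ\psi)\,b\,\psi'.$$

Consider the point of modulus $1-u$ on the radius to $\zeta_k$, where $u\ge t$. There (2) gives $|\psi'|\le(u/t)^6|\psi'(\zeta_k)|$, and (5) gives $|b|\le e^{-u/t}$. Hence

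$$|f(z_k)-\chi(\zeta_k)|\lesssim\lambda|\psi'(\zeta_k)|\int_t^1(u/t)^6e^{-u/t}\,du\lesssim\lambda s_k.$$

It follows that

$$|v_k-\chi(\zeta_k)|\lesssim\rho_k\asymp\lambda s_k\asymp t|\chi'(\zeta_k)|.\tag{6}$$

Suppose several samples give the same anchor $(v,\rho)$. Their disjoint discs $D(z_k,s_k/24)$ have radii $\asymp\rho/\lambda$. By (6), $F$ maps them into a single disc of radius $O(\rho/\lambda)$. Since $|F'|\asymp1$ and $F$ takes each value $O(1)$ times, the area formula shows that there are $O(1)$ such samples.

The set $\mathcal A_i$ of anchors obtained from index $i$ therefore has $\gtrsim M_i$ elements. In particular $M_i\lesssim n$, which disposes of the large indices.

**Step 3: limiting the sharing of anchors.** From now on, consider only small indices with $M_i>M_0$. The *shadow* of an anchor $(v,\rho)$ is the real interval with center $\operatorname{Re}v$ and half-length $|\operatorname{Im}v|+\rho$. Since $W\subset D(x,\Lambda R)$, estimate (6) gives a constant $C_1$ such that every anchor in $\mathcal A_i$ has its shadow inside

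$$J_i=[y_i-C_1\sigma_i,\ y_i+C_1\sigma_i].$$

Let $H$ be a constant to be chosen. Call an anchor of $\mathcal A_i$ *crowded for $i$* if it belongs to more than $H$ of the sets $\mathcal A_j$ with $\sigma_j\le\sigma_i$.

Consider the indices $j$ with $\sigma_j\le\sigma_i$ and $J_j\cap J_i\ne\emptyset$. By (4), they satisfy $\sum_j\sigma_j\lesssim\sigma_i$. Let $Y_i$ be the set of points lying in more than $H$ of their intervals $J_j$. Markov's inequality gives

$$|Y_i|\lesssim\sigma_i/H.$$

The shadow of every anchor crowded for $i$ lies in $Y_i$.

Because $i$ is small, its map $\chi$ is univalent. It is also real on $(-1,1)$, with $\chi'(0)\asymp\sigma_i$. Lemma 3 and (6) give

$$\operatorname{Im}\chi(\zeta_k)\asymp|\operatorname{Im}v_k|+\rho_k,\qquad|\operatorname{Re}\chi(\zeta_k)-\operatorname{Re}v_k|\lesssim\rho_k.$$

So the shadow of $(v_k,\rho_k)$ has harmonic measure $\gtrsim1$ at $\chi(\zeta_k)$. By Lemma 3, the number of samples with crowded anchors is

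$$\lesssim\frac1t\,\omega\big(y_i+\sqrt{-1}\,\chi'(0),Y_i\big)\lesssim\frac{|Y_i|}{t\sigma_i}\lesssim\frac1{tH}.$$

Choose $H$ so that this number is at most $1/(4t)$. At least $1/(4t)$ samples remain, so $\mathcal A_i$ contains $\gtrsim M_i$ anchors that are not crowded for $i$.

A given anchor is an uncrowded member of at most $H$ of the sets $\mathcal A_i$. To see this, apply the definition to the one among them with the largest $\sigma_i$. There are fewer than $n$ anchors, so $\sum_iM_i\lesssim Hn$. ∎

### A.3. The generative Gaussian case

It remains to check the hypothesis of Proposition 1(b). This is the only step that needs a fixed bound on the degree of each block.

**Lemma 4.** *For fixed $D$, the function $\Phi$ is not a locally uniform limit on $\mathbb C$ of compositions of polynomials of degree at most $D$.*

*Proof.* Call a nonconstant entire function $u$ a *factor* if $u(z)=u(z')$ implies $\Phi(z)=\Phi(z')$. We first show that every factor is affine or has the form $a\Phi+b$.

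A factor satisfies $\Phi=h\circ u$ with $h$ holomorphic on $u(\mathbb C)$. Since $\Phi'$ has no zeros, neither do $h'$ and $u'$. Each fiber of $u$ lies in a fiber of $\Phi$, so it has exponent of convergence at most two. Borel's theorem on exceptional values shows that $u$ has order at most two. Hence $u'=e^Q$ for a polynomial $Q$.

If $u$ omits a value $b$, then $u=b+e^w$, where $w$ is a polynomial without critical points. This makes $u$, and therefore $\Phi$, periodic, which is false. So $h$ is entire and $h'=e^g$ with $g$ entire. Now

$$g\circ u=-z^2/2-Q+\text{const}$$

is a polynomial. Either $g$ is constant and $u=a\Phi+b$, or $u$ is a polynomial and hence affine.

Now suppose that compositions $f_\nu$ converge to $\Phi$. Fix a disc $\Delta$ about zero on which $\Phi$ is not injective. For large $\nu$, neither is $f_\nu$. So some initial segment $u_\nu$ of the composition, possibly the identity, is injective on $\Delta$, while the next segment $P_\nu\circ u_\nu$ is not.

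By affine changes, arrange that $u_\nu(0)=P_\nu(0)=0$, that $u_\nu'(0)=1$, and that the largest coefficient of $P_\nu$ has modulus one. Along a subsequence, $P_\nu$ converges to a nonconstant polynomial $P$.

Fibers of $u_\nu$ lie in fibers of $f_\nu$. By Hurwitz's theorem, the numbers of solutions of $u_\nu=0$ and $u_\nu=1$ in any compact set stay bounded. Along a subsequence, these solutions accumulate only at a discrete set. The $u_\nu$ are uniformly bounded near zero by Koebe's estimates. Montel's theorem off the discrete set, followed by the maximum principle, gives a subsequence converging locally uniformly on $\mathbb C$ to some $u$.

By Hurwitz's theorem, both $u$ and $P\circ u$ are factors, and $u$ is injective on $\Delta$. The classification of factors forces $u=\mathrm{id}$, and then forces $P$ to be affine. But then $P_\nu\circ u_\nu$ is injective on $\Delta$ for large $\nu$, a contradiction. ∎

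*Proof of Theorem 4, part 4.* Put $X=\Phi^{-1}(1-\varepsilon)$ and $E=T'/\varphi$. The modes in question correspond to local minima of $E$ in $[-X,X]$.

We claim that $R(x)\le R_0(r,X)$ whenever $|x|\le X$ and $T'(x)>0$. Otherwise there are flows $T_\nu$ and points $x_\nu\in[-X,X]$ whose radii tend to infinity. Schwarz's lemma gives $E_\nu/E_\nu(x_\nu)\to1$ locally uniformly on $\mathbb C$. After an affine change of the last block, $T_\nu\to\Phi$, contradicting Lemma 4.

Proposition 1(b), with $n=2rL$, now gives the bound. ∎
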